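# Leave-one-out Bounds for Kernel Methods by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give an elementary proof of the leave-one-out bound of Zhang (2003) for kernel machines. The bound says that deleting a training point moves the learned function by at most the norm of that point's own term in the kernel expansion. We average the coefficients that the two solutions have in common and apply the parallelogram law. This gives the full statement, with its optimal constant, without subgradients, duality or limits. Zhang's general bounds on the leave-one-out error follow, and the argument also covers inexact solutions.

## 1 Introduction

A kernel machine predicts with a linear combination of functions $K(x_i,\cdot)$, one for each training point. Support vector machines, kernel logistic regression and kernel least squares all have this form. One way to explain why they generalize is to show that no single training point has much influence on the learned function.

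Zhang (2003) established a sharp and very general result of this kind. Suppose that the coefficients $\hat\alpha$ minimize a separable convex function plus half the squared norm of the expansion. Then removing the $k$-th point changes the learned function by at most

$$|\hat\alpha_k|\,K(x_k,x_k)^{1/2}$$

in norm. This approximation bound (his Lemma 3.1) and the resulting cross-validation bound for an arbitrary loss (his Theorem 3.2) form the main result of that work. Its variance estimates and its applications to regression and classification are built on them.

The proofs of the approximation bound known to us first convert minimality into a first-order condition. This is their analytic step, since the objective may be non-differentiable and may take the value $+\infty$. We show that the step can be omitted. It suffices to compare each solution with one explicit vector.

The rest of the paper has four parts. Section 2 reviews the earlier arguments and identifies what we borrow from them. Section 3 proves the approximation bound and the error bounds. Section 4 treats inexact solutions and the removal of several points, and Section 5 is a summary. For comparison, Appendix A writes out the shortest first-order proof that we know.

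## 2 Leave-one-out stability and related works

Let $D_n=\{(x_1,y_1),\dots,(x_n,y_n)\}$ be a training set, and let $L(p,x,y)$ be a real-valued loss. If $\hat p^{[k]}$ is the predictor learned without the $k$-th point, the leave-one-out error is

$$Z_L(D_n)=\frac1n\sum_{k=1}^n L(\hat p^{[k]}(x_k),x_k,y_k).$$

For independent and identically distributed data, its expectation is the expected test loss after training on $n-1$ points. To compare $Z_L(D_n)$ with the training error, one needs to know how far $\hat p^{[k]}$ is from the predictor learned on all of $D_n$. Three kinds of argument have been used for this purpose.

The first kind rests on first-order conditions. Zhang (2003, Appendices B and C), extending a classification bound of Jaakkola and Haussler (1999), obtains stationarity equations from the subdifferential sum rule (Rockafellar, 1970, Theorem 23.8). He multiplies them by coefficient differences, applies the subgradient inequality, invokes the minimality of the second solution, and completes a square. A shorter route is the standard proof that proximal maps are nonexpansive (Moreau, 1965): derive a variational inequality for each solution, add the two, and use the Cauchy–Schwarz inequality. Related treatments of stability, by subgradients or by strong convexity, appear in Steinwart and Christmann (2008, Chapter 5) and Shalev-Shwartz and Ben-David (2014, Chapter 13). These arguments rely on subdifferential calculus or on a limit of difference quotients.

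The second kind compares values of the dual objective at suitably chosen feasible points. Joachims (2000) and Vapnik and Chapelle (2000) do this for support vector classification, and Raginsky and Recht (2026, Section 4) give a short argument for the hard margin case. These proofs use the particular form of the support vector problem together with its optimality conditions.

The third kind is the closest to ours. Bousquet and Elisseeff (2002, Lemma 20) move two minimizers of primal objectives a fraction $t$ toward each other and cancel the shared loss terms by convexity. The choice $t=1/2$ is made, for example, in Bellet et al. (2012, Lemma 2). For an objective $\sum_i f_i(p(x_i))+\frac12\|p\|^2$ with convex $C$-Lipschitz $f_i$, that choice gives the bound $2C\,K(x_k,x_k)^{1/2}$. This falls short of Zhang's result, which needs no Lipschitz assumption and has $|\hat\alpha_k|\le C$ in place of $2C$.

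We take from Bousquet and Elisseeff the idea of moving two solutions toward each other. Combining a midpoint with the parallelogram law is also classical, as in the proof of the Hilbert projection theorem. Our contribution is to average *the dual coefficients other than the $k$-th*, and to observe that this single comparison is exactly Zhang's inequality. We are not aware of an earlier proof of his bound along these lines.

## 3 Kernel machines and the approximation bound by averaging

### 3.1 Kernel expansions

Let $K$ be a symmetric positive semi-definite kernel. Finite linear combinations of the functions $K(x,\cdot)$ carry the inner product determined by $\langle K(x,\cdot),K(x',\cdot)\rangle=K(x,x')$. We write $\|\cdot\|$ for its norm, and for $\alpha\in\mathbb R^n$ we put

$$p(\alpha,\cdot)=\sum_{i=1}^n\alpha_iK(x_i,\cdot).$$

Let $g_1,\dots,g_n:\mathbb R\to\mathbb R\cup\{+\infty\}$ be convex. In Zhang's notation, $g_i(a)=g(-a,x_i,y_i)$. The kernel machine, his equation (6), minimizes

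$$F(\alpha)=\sum_{i=1}^n g_i(\alpha_i)+\frac12\|p(\alpha,\cdot)\|^2\qquad(\alpha\in\mathbb R^n).\tag{1}$$

With the $k$-th point removed, it minimizes

$$F_k(\beta)=\sum_{i\ne k} g_i(\beta_i)+\frac12\|p(\beta,\cdot)\|^2\qquad(\beta\in\mathbb R^n,\ \beta_k=0).\tag{2}$$

As in Zhang (2003), a *solution* is a minimizer with a finite objective value. Solutions need not be unique, the Gram matrix may be singular, and infinite values of $g_i$ may encode constraints. We do not need his assumption that the $g_i$ are closed.

### 3.2 Averaging and the approximation bound

The three statements in this section carry the same numbers as in Zhang (2003).

**Lemma 3.1** *For every solution $\hat\alpha$ of (1) and every solution $\hat\alpha^{[k]}$ of (2),*

$$\|p(\hat\alpha,\cdot)-p(\hat\alpha^{[k]},\cdot)\|\le|\hat\alpha_k|\,K(x_k,x_k)^{1/2}.$$

*Proof.* Let $u=p(\hat\alpha,\cdot)$ and $v=p(\hat\alpha^{[k]},\cdot)$. In both solutions, replace each coordinate $i\neq k$ by the average $m_i=(\hat\alpha_i+\hat\alpha_i^{[k]})/2$, and leave the $k$-th coordinate alone. The new expansions $u'$ and $v'$ satisfy

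$$u'+v'=u+v,\qquad u'-v'=\hat\alpha_kK(x_k,\cdot).\tag{3}$$

The sum of the two objectives has not decreased, because we started from minimizers. The sum of their $g$-terms, which was finite, has not increased, because $2g_i(m_i)\le g_i(\hat\alpha_i)+g_i(\hat\alpha_i^{[k]})$ for $i\ne k$. Therefore

$$\|u\|^2+\|v\|^2\le\|u'\|^2+\|v'\|^2.\tag{4}$$

By the parallelogram law, (3) and (4),

$$\begin{aligned}
\|u-v\|^2&=2\|u\|^2+2\|v\|^2-\|u+v\|^2\\
&\le2\|u'\|^2+2\|v'\|^2-\|u'+v'\|^2=\|u'-v'\|^2=\hat\alpha_k^2K(x_k,x_k).\qquad\Box
\end{aligned}$$

The constant is optimal. If $K(x_i,x_k)=0$ for all $i\ne k$, then (1) splits into (2) and a problem in $\alpha_k$ alone. Setting the $k$-th coordinate of $\hat\alpha$ to zero then gives a solution of (2), and equality holds.

### 3.3 Leave-one-out error and its fluctuation

The remaining deductions are Zhang's, and we include them for completeness. Since $p(x)=\langle p,K(x,\cdot)\rangle$ for every expansion $p$, Lemma 3.1 and the Cauchy–Schwarz inequality give, for all $x$,

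$$|p(\hat\alpha,x)-p(\hat\alpha^{[k]},x)|\le|\hat\alpha_k|\,K(x_k,x_k)^{1/2}K(x,x)^{1/2}.\tag{5}$$

The effect of such a change on the loss is measured by

$$\begin{aligned}
\Delta L_\delta(p,x,y)&=\sup_{|t|\le\delta}\,[L(p+t,x,y)-L(p,x,y)],\\
\Delta_{||}L_\delta(p,x,y)&=\sup_{|t|\le\delta}\,|L(p+t,x,y)-L(p,x,y)|.
\end{aligned}$$

Fix any solutions $\hat\alpha,\hat\alpha^{[1]},\dots,\hat\alpha^{[n]}$, and define $Z_L(D_n)$ using $\hat p^{[k]}=p(\hat\alpha^{[k]},\cdot)$.

**Theorem 3.2** *Let $\delta_k=|\hat\alpha_k|K(x_k,x_k)$. For every loss $L$,*

$$n\,Z_L(D_n)\le\sum_{k=1}^nL(p(\hat\alpha,x_k),x_k,y_k)+\sum_{k=1}^n\Delta L_{\delta_k}(p(\hat\alpha,x_k),x_k,y_k).$$

*Proof.* By (5) at $x=x_k$, we have $p(\hat\alpha^{[k]},x_k)=p(\hat\alpha,x_k)+t$ with $|t|\le\delta_k$. So the $k$-th leave-one-out loss exceeds the $k$-th training loss by at most $\Delta L_{\delta_k}(p(\hat\alpha,x_k),x_k,y_k)$. Add these $n$ inequalities. $\Box$

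The next result controls how much the leave-one-out error itself depends on each point. It is the deterministic estimate behind Zhang's variance bounds. Let $n\ge2$, and let $D_n^{(j)}$ be $D_n$ without its $j$-th point. We compute $Z_L(D_n^{(j)})$ from any solutions $\hat\alpha^{[i,j]}$ of the problems with both $i$ and $j$ removed.

**Theorem 3.3** *Let $\delta_{i,j}=|\hat\alpha^{[i]}_j|K(x_i,x_i)^{1/2}K(x_j,x_j)^{1/2}$ for $i\neq j$. For every loss $L$,*

$$\begin{aligned}
&\sum_{j=1}^n\left[nZ_L(D_n)-(n-1)Z_L(D_n^{(j)})\right]^2\\
&\quad\le(2n-1)\left[\frac1n\sum_{i=1}^nL(p(\hat\alpha^{[i]},x_i),x_i,y_i)^2+\sum_{i,j:\,i\ne j}\Delta_{||}L_{\delta_{i,j}}(p(\hat\alpha^{[i]},x_i),x_i,y_i)^2\right].
\end{aligned}$$

*Proof.* Let $\ell_i$ and $\ell_{i,j}$ be the losses of $p(\hat\alpha^{[i]},\cdot)$ and $p(\hat\alpha^{[i,j]},\cdot)$ at $(x_i,y_i)$. The $j$-th bracket on the left equals $\ell_j+\sum_{i\ne j}(\ell_i-\ell_{i,j})$. Split $\ell_j$ into $n$ equal parts. The Cauchy–Schwarz inequality for the resulting $2n-1$ terms bounds the square of the bracket by

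$$(2n-1)\Big[\frac{\ell_j^2}{n}+\sum_{i:\,i\ne j}(\ell_i-\ell_{i,j})^2\Big].$$

Now apply (5) to the training set $D_n^{(i)}$, removing the point $j$ and evaluating at $x_i$. This gives $|\ell_i-\ell_{i,j}|\le\Delta_{||}L_{\delta_{i,j}}(p(\hat\alpha^{[i]},x_i),x_i,y_i)$. Substitute and sum over $j$. $\Box$

## 4 Leave-one-out analysis for inexact solutions

A numerical solver returns only a near-minimizer, which need not satisfy any stationarity equation. The averaging argument compares only objective values, so it still applies. It also allows a whole set $S\subseteq\{1,\dots,n\}$ of points to be removed. Define

$$F_S(\beta)=\sum_{i\notin S}g_i(\beta_i)+\frac12\|p(\beta,\cdot)\|^2$$

on the vectors $\beta$ that vanish on $S$.

**Theorem 4.1** *Suppose that $F(\alpha)\le\inf F+\epsilon<\infty$ and $F_S(\beta)\le\inf F_S+\epsilon'<\infty$. Then*

$$\|p(\alpha,\cdot)-p(\beta,\cdot)\|^2\le\sum_{i,j\in S}\alpha_i\alpha_jK(x_i,x_j)+4(\epsilon+\epsilon').$$

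*Proof.* Let $u=p(\alpha,\cdot)$ and $v=p(\beta,\cdot)$, and form $u',v'$ by averaging the coordinates outside $S$. Then $u'+v'=u+v$ and $u'-v'=\sum_{i\in S}\alpha_iK(x_i,\cdot)$. The sum of the objectives has decreased by at most $\epsilon+\epsilon'$, and the sum of the $g$-terms has not increased. Hence (4) holds with $2(\epsilon+\epsilon')$ added on the right. The parallelogram law gives $\|u-v\|^2\le\|u'-v'\|^2+4(\epsilon+\epsilon')$. $\Box$

The factor 4 cannot be reduced. Take $n=2$, the identity Gram matrix, $g_1=0$, $g_2(a)=-a$ and $S=\{2\}$. The vectors $\alpha=(t,1)$ and $\beta=(-t,0)$ satisfy the hypotheses with $\epsilon=\epsilon'=t^2/2$, and both sides equal $1+4t^2$.

## 5 Summary

We have proved Zhang's leave-one-out approximation bound in full generality from one averaging step and the parallelogram law. The proof uses convexity only at midpoints, and it tests each solution against only one other vector. His general bounds for an arbitrary loss follow in a few lines, and the same proof gives a sharp version for inexact solutions.

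The applications to particular losses in Sections 4–6 of Zhang (2003) combine these bounds with estimates of $\hat\alpha$ and of the training error that come from the primal problem. We have not revisited those estimates, which can be used with the present proof as they stand.

## A Comparison with the first-order proof

Nothing above depends on this appendix. We write out the proximal map argument from Section 2 in self-contained form, so that the two proofs can be compared.

Let $u,v$ be as in Lemma 3.1. Put $h=\hat\alpha_kK(x_k,\cdot)$, $d=u-v-h$ and $\gamma=\sum_{i\ne k}[g_i(\hat\alpha_i^{[k]})-g_i(\hat\alpha_i)]$. For $t\in(0,1]$, move the coordinates $i\ne k$ of each solution a fraction $t$ toward those of the other. The expansions become $u-td$ and $v+td$. Using minimality and convexity, and expanding the squares, we get

$$0\le t\gamma-t\langle u,d\rangle+\tfrac{t^2}2\|d\|^2,\qquad 0\le-t\gamma+t\langle v,d\rangle+\tfrac{t^2}2\|d\|^2.\tag{6}$$

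Dividing by $t$ and letting $t\to0$ gives the variational inequalities $\langle u,d\rangle\le\gamma\le\langle v,d\rangle$. Thus $\langle u-v,d\rangle\le0$, that is,

$$\|u-v\|^2\le\langle u-v,h\rangle.\tag{7}$$

The lemma follows by applying the Cauchy–Schwarz inequality and, when $u\ne v$, dividing by $\|u-v\|$.

This route proves the stronger inequality (7) and then weakens it. However, the sum of the two inequalities (6) at $t=1/2$ is already equivalent to $\|u-v\|^2\le\|h\|^2$. The proof in Section 3.2 goes directly to that inequality. It needs no parameter $t$, no limit, no variational inequalities and no Cauchy–Schwarz step.

It also uses strictly less information about the two vectors. Take $n=k=2$, $K\equiv1$ and $g_1=g_2=0$, with the non-optimal vectors $(-3,2)$ and $(1,0)$. Averaging gives $(-1,2)$ and $(-1,0)$ and changes neither objective value. So the proof in Section 3.2 applies to this pair, whereas (7) would read $4\le-4$.
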